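# Optimal Certificates for Generative Models: An Encoder Squares the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a generative model is an upper confidence bound on its Wasserstein distance to the data distribution, valid whatever that distribution is. We determine how small a certificate can be, for every model and every data distribution on every bounded Polish metric space. First, we prove a PAC-Bayesian certificate for variational autoencoders that holds uniformly over encoders and decoders. Then, we show that with a suitable encoder, $n$ samples certify what the empirical measure certifies with about $n^2$ samples, with leading constant one. No certificate does better, and without outside information the gain does not survive small perturbations of the data distribution. Finally, we find the optimal certificate at every accuracy, up to logarithmic factors. This gives nearly instance-optimal Wasserstein identity testing without a doubling condition.

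## 1 Introduction

A variational autoencoder (VAE; Kingma and Welling, 2014) generates data by passing a random latent code through a decoder. Its reconstruction error is an average, so held-out data estimate it easily. The quality of its generated distribution $\nu$ is harder to assess. A bound on the Wasserstein distance $W_1(\mu,\nu)$ to the data distribution $\mu$ must also rule out that $\nu$ produces points that $\mu$ never does.

The standard assumption-free bound replaces $\mu$ by its empirical measure. In high dimension this needs exponentially many samples. PAC-Bayesian theory (McAllester, 1999) suggests an alternative, in which the bound is computed from the reconstruction loss and the latent distributions.

This work determines what any such bound can achieve, and how much the encoder helps.

### 1.1 Related Works

Chérief-Abdellatif et al. (2022) prove PAC-Bayesian reconstruction bounds. Mbacke, Clerc and Germain (2023), whose paper is our starting point, ask how generation can be certified. They bound $W_1(\mu,\nu)$ in terms of the empirical VAE objective, for a fixed decoder. Their proof passes through the independent coupling of data and reconstructions. On the event where it applies, the bound is therefore at least $\inf_y\mathbb E_\mu d(X,y)$, the error of the best constant decoder, for every sample size. Later work gives information-theoretic bounds (Chen et al., 2025; Futami and Fujisawa, 2025), rates in the intrinsic dimension (Chakraborty and Bartlett, 2024), and data-dependent Wasserstein radii (Figueiredo et al., 2026). For two-sided estimation of $W_1$ on a cube, the empirical measure is nearly optimal (Niles-Weed and Rigollet, 2022).

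Square-root savings are well known for testing in total variation on a finite set (Goldreich and Ron, 2000; Paninski, 2008; Valiant and Valiant, 2017; Diakonikolas et al., 2018). They also occur in the verification of untrusted claims (Chiesa and Gur, 2018; Goldwasser et al., 2021; Herman and Rothblum, 2022). Arora et al. (2018) use the underlying birthday argument to detect generators with small support.

For the Wasserstein distance, Do Ba et al. (2011) study testing on cubes, and Deo and Randrianarisoa (2023) study confidence sets for smooth densities. The closest result to Section 5 is that of Deng et al. (2017). They obtain nearly optimal worst-case identity tests on metric spaces, and nearly instance-optimal tests under a doubling condition on the distribution.

### 1.2 Our Contributions

Let $w(M)$ be the expected distance between $\nu$ and the empirical measure of $M$ data points. The standard bound from $n$ samples is about $w(n)$. We prove the following, with no assumption on $\mu$ or on the decoder.

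1. A PAC-Bayesian generation certificate holds simultaneously for all encoders and decoders (Theorem 3.1).
2. An encoder learned from about $M$ samples lets an auditor certify $w(M)$ with about $\sqrt M$ fresh samples (Theorem 4.1). The auditor need not trust the encoder.
3. Both sample sizes are necessary. The auditor's is necessary at every $\mu$ (Theorem 4.2), and the total is necessary in every total variation neighborhood of every $\mu$ (Theorem 4.3).
4. A formula in covering numbers gives the optimal certificate at every accuracy, up to logarithmic factors (Theorem 5.1).

The leading constant in items 2 and 3 is one. This matters in high dimension, where a constant factor can separate a useful bound from a trivial one. To our knowledge, these are the first matching bounds for generation certificates that apply to every pair $(\mu,\nu)$.

Section 2 fixes notation, and Sections 3 to 5 state the results. Complete proofs are in the supplementary material.

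## 2 Preliminaries

### 2.1 Definitions and Notations

The instance space $(\mathcal X,d)$ is a Polish metric space of diameter $0<\Delta<\infty$. The distance $W_1(\mu,\nu)$ is the least value of $\mathbb E\,d(X,Y)$ over couplings of $\mu$ and $\nu$. It also equals the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz functions $f$. With $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, we have $W_1\le\Delta\,\mathrm{TV}$.

We write $\mu_M$ for the empirical measure of $M$ independent draws from $\mu$, and $\mathbb B(x,r)$ for a closed ball. The positive and negative parts of $t$ are $t_+$ and $t_-$. The letters $c,C$ denote positive universal constants, and $n\ge2$ throughout.

### 2.2 Variational Autoencoders

The latent space is a standard Borel space with a prior $p$. A decoder $g_\theta$ maps it to $\mathcal X$ and generates the pushforward distribution $\nu_\theta=g_\theta\sharp p$. An encoder is a conditional distribution $q_\phi(\cdot|x)$ with density ratio
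$$\Lambda_\phi(x,z)=\frac{dq_\phi(\cdot|x)}{dp}(z).$$
Codes are drawn as $z=\zeta_\phi(x,\xi)$, where the noise $\xi$ has a fixed law. All these maps are jointly measurable. The usual Gaussian VAE with a bounded decoder is an example.

For $X\sim\mu$ and $Z\sim q_\phi(\cdot|X)$, the reconstruction loss is $\mathcal R=\mathbb E\,d(X,g_\theta(Z))$. The KL term of the VAE objective is $\mathbb E\log\Lambda_\phi(X,Z)$. The law of $Z$ is called the aggregated posterior.

### 2.3 A Brief Introduction to Certificates

**Definition 2.1.** Fix a model $\nu$. A *certificate of level $\delta$* is a possibly randomized statistic $U\ge0$ of $n$ samples such that, for every distribution $\mu'$ on $\mathcal X$,
$$\mathbb P_{S\sim\mu'^{\otimes n}}\big(U<W_1(\mu',\nu)\big)\le\delta .$$

A certificate may be designed to be small at one particular $\mu$, but it must remain valid at all others. Our benchmark is
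$$w(M)=\mathbb E\,W_1(\mu_M,\nu).$$
By convexity of $W_1$, the function $w$ is nonincreasing and at least $W_1(\mu,\nu)$. McDiarmid's inequality gives
$$\mathbb P\big(W_1(\mu_M,\nu)<w(M)-\Delta t\big)\le e^{-2Mt^2}.\tag{1}$$
Hence $W_1(\mu_n,\nu)+\Delta\sqrt{\log(1/\delta)/(2n)}$ is a certificate. We call it the *plug-in certificate*.

## 3 A General PAC-Bayesian Bound for Generation

Let $x_1,\dots,x_n$ be independent draws from $\mu$, and let $z_i=\zeta_\phi(x_i,\xi_i)$ with independent noises $\xi_i$. Fix a threshold $M\ge n$ and put
$$\bar\Lambda=\Lambda_\phi\mathbf 1\{\Lambda_\phi\le M\},\qquad e_i=\mathbf 1\{\Lambda_\phi(x_i,z_i)\le M\}.$$
Our bound uses two statistics:
$$\hat{\mathcal R}=\frac1n\sum_i d(x_i,g_\theta(z_i)),\qquad 
\hat\chi=1-\frac2n\sum_i e_i+\frac1{n^2}\sum_{i\ne j}e_i\,\bar\Lambda(x_j,z_i).$$
The double sum measures how plausible the code of one sample is for another. Computing it takes $O(n^2)$ evaluations of the encoder's density.

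**Theorem 3.1.** *Fix a prior $\pi$ on the pairs $(\phi,\theta)$, a threshold $M\ge n$, and $\delta\in(0,1)$. For every $\mu$, with probability at least $1-\delta$ over $(x_i,\xi_i)_{i\le n}$, every posterior $\rho$ satisfies*
$$\mathbb E_\rho W_1(\mu,\nu_\theta)\le\mathbb E_\rho\Big[\hat{\mathcal R}+\Delta\sqrt{\hat\chi_+}\Big]+5\Delta\Big(\frac{MB}{n^2}\Big)^{1/4},$$
*where $B=\mathrm{KL}(\rho\|\pi)+\log(8/\delta)$.*

*Proof idea.* The generation error is at most the reconstruction loss plus $\Delta$ times the prior mass that the codes fail to cover. If the codes miss part of the prior, they crowd the rest, which increases $\hat\chi$. Only the lower tail of $\hat\chi$ matters for validity. We control it by downweighting crowded regions in the analysis and applying Janson's method. ∎

For a VAE fixed before the sample is drawn, we obtain the certificate
$$U_\phi=\hat{\mathcal R}+\Delta\sqrt{\hat\chi_+}+5\Delta\Big(\frac{M\log(8/\delta)}{n^2}\Big)^{1/4}.\tag{2}$$
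To describe its size, define
$$m(z)=\int\bar\Lambda(x,z)\,\mu(dx),\qquad\chi=\int(1-m)^2\,dp .$$

**Proposition 3.2.** *We have $\mathbb E\,U_\phi\le\mathcal R+\Delta\sqrt\chi+10\Delta\,(M\log(8/\delta)/n^2)^{1/4}$. If the aggregated posterior equals the prior, then $\chi\le\mathbb P(\Lambda_\phi(X,Z)>M)$.*

Suppose the aggregated posterior matches the prior and $\log\Lambda_\phi$ concentrates around its mean $R$, the KL term. Then about $e^{R/2}$ samples certify that generation is as good as reconstruction.

## 4 Optimal Certificates for Bounded Instance Spaces

We now fix an arbitrary decoder $g$ and write $\nu=g\sharp p$.

### 4.1 Guarantees with a Learned Encoder

An optimal transport plan between $M$ points $\mathbf x=(x_1,\dots,x_M)$ and $\nu$ divides the latent space among these points. Let $F(x_i;\mathbf x_{-i};z)\in[0,1]$ be the share of $z$ given to $x_i$. It can be chosen measurable and symmetric in the entries of $\mathbf x_{-i}$ (Appendix C.1), with
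$$\sum_iF(x_i;\mathbf x_{-i};z)=1,\qquad\int F(x_i;\mathbf x_{-i};z)\,p(dz)=\frac1M,\tag{3}$$
$$\sum_i\int F(x_i;\mathbf x_{-i};z)\,d(x_i,g(z))\,p(dz)=W_1\Big(\frac1M\sum_i\delta_{x_i},\nu\Big).\tag{4}$$

Given a training set $T\sim\mu^{\otimes N}$, we encode $x$ by joining it to $M-1$ random training points and sampling from its share. The density ratio is
$$\Lambda_T(x,z)=M\binom N{M-1}^{-1}\sum_{|A|=M-1}F(x;T_A;z).\tag{5}$$

**Theorem 4.1.** *Let $n\le M\le N/2$ be integers. For every $\mu$ and every decoder, the certificate (2), computed with the encoder (5) on $n$ fresh samples, satisfies*
$$\mathbb E\,U\le w(M)+\Delta\sqrt{\frac MN}+10\Delta\Big(\frac{M\log(8/\delta)}{n^2}\Big)^{1/4}.$$

*Proof idea.* By exchangeability, the mean reconstruction loss is exactly $w(M)$. The difficulty is to match the prior for a *given* training set. The usual variance bound for U-statistics gives only $\mathbb E\chi\le M^2/N$. The first identity in (3) links the terms of the Hoeffding decomposition of $F$, and improves this to $M/N$. ∎

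Thus $M/\varepsilon^2$ training samples and $\sqrt{M\log(8/\delta)}/\varepsilon^2$ audit samples certify $w(M)+11\varepsilon\Delta$, whenever these sizes are in the stated range. The certificate stays valid if the training set was fabricated.

### 4.2 Lower Bounds

The auditor's sample size cannot be reduced.

**Theorem 4.2.** *Let $U$ be any certificate of level $\delta\in[e^{-n},1)$ on $n$ samples, and let $M=\lceil2n^2/\log(1/\delta)\rceil$. For every $\mu$,*
$$\mathbb P_{S\sim\mu^{\otimes n}}\Big(U<w(M)-\frac{\Delta\log(1/\delta)}{2n}\Big)\le2\sqrt\delta .$$

Here $U$ may be designed with full knowledge of $\mu$. The theorem therefore covers every encoder and every other form of untrusted advice. Together with Theorem 4.1, it shows that the effective sample size is $n^2/\log(1/\delta)$.

A certificate without advice has to work for nearby distributions as well. It then loses the gain.

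**Theorem 4.3.** *Let $U$ be any certificate of level $\delta$ on $n$ samples, let $\eta\in(0,1)$, and let $M=\lceil C\eta^{-3}n\log^2(2n/\eta)\rceil$. For every $\mu$ there is $\mu'$ with $\mathrm{TV}(\mu',\mu)\le\eta$ such that*
$$\mathbb P_{S\sim\mu'^{\otimes n}}\big(U<w(M)-\eta\Delta\big)\le\delta+\eta .$$

Replacing $\mu$ by $\mu'$ changes every value of $w$ by at most $\eta\Delta$, so an encoder trained on $\mu'$ retains the gain of Theorem 4.1. Theorem 4.3 also applies to training and auditing viewed as one procedure on $N+n$ samples. The training size in Theorem 4.1 is therefore optimal up to logarithms and powers of the accuracy.

### 4.3 The Exact Value in High Dimension

Let $P,Q$ be distributions on a finite metric space $\mathcal A$, and define
$$D(R)=\min\{\mathbb E\,d(X,Y):X\sim P,\ Y\sim Q,\ I(X;Y)\le R\}.$$
This is the distortion-rate function with a prescribed output law (Saldi et al., 2015; Blau and Michaeli, 2019).

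**Corollary 4.4.** *Equip $\mathcal A^k$ with the average of the coordinate distances. Let $\mu=P^{\otimes k}$, $\nu=Q^{\otimes k}$, $\delta=1/k$ and $n=\lceil e^{Rk}\rceil$, with $R>0$. As $k\to\infty$, the smallest expected value of a certificate tends to $D(2R)$. The expected value of the plug-in certificate tends to $D(R)$.*

For example, take a perfect model of $k$ fair bits and $n\approx2^{k/2}$. The optimal certificate tends to $0$, while the plug-in certificate tends to about $0.11$.

## 5 Optimal Certificates at Every Accuracy

The additive errors of Section 4 can dominate in low dimension. We now give a multiplicative characterization. Let
$$U_n^*(\mu,\nu)=\inf\{u:\text{some certificate of level }1/3\text{ has }\mathbb P_{\mu^{\otimes n}}(U\le u)\ge2/3\}.$$
When $\mu=\nu$, this is the separation radius of the optimal goodness-of-fit test in $W_1$.

### 5.1 Guarantees for Arbitrary Distributions

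Let $\mathcal N(r,\alpha)$ be the least number of balls of radius $r$ that cover $\mu$-mass at least $1-\alpha$. Define
$$\Psi_n(\mu)=\frac\Delta n+\sup_{\substack{r>0,\ 0<\alpha<1\\ \mathcal N(r,\alpha)\ge2}}r\,\min\Big\{\alpha,\ \sqrt{\frac\alpha n}\;\mathcal N(r,\alpha)^{1/4}\Big\},$$
where an empty supremum is zero.

**Theorem 5.1.** *For every bounded Polish metric space and all $\mu,\nu$,*
$$c\Big(W_1(\mu,\nu)+\frac{\Psi_n(\mu)}{\log n}\Big)\le U_n^*(\mu,\nu)\le W_1(\mu,\nu)+C\,\Psi_n(\mu)\log^2n .$$

The chaining bounds for the empirical measure (Dudley, 1969; Weed and Bach, 2019) involve the square root of the covering number. Certification involves its fourth root.

*Proof idea.* The upper bound tests $\mu$ on nested partitions. For the lower bound, moving mass between cells is not enough, because in a general space neighboring cells can be very cheap to exchange. We use ball growing to split $\mu$ into separated clusters and a diffuse remainder. If the remainder is heavy, we replace it by random atoms. Otherwise we perturb the masses of the clusters. ∎

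### 5.2 Guarantees under the Manifold Assumption

**Corollary 5.2.** *Suppose $\mu$ is the image of the standard Gaussian distribution on $\mathbb R^{d^*}$ under a $K_*$-Lipschitz map into $\mathcal X$. Then*
$$U_n^*(\mu,\nu)\le W_1(\mu,\nu)+C\log^2n\,\Big(\frac\Delta n+K_*\sqrt{d^*+\log n}\;n^{-2/\max(d^*,4)}\Big).$$
*The exponent of $n$ is optimal.*

The assumption is used only to bound the size of the certificate. Validity does not depend on it.

## 6 Discussion and Conclusion

**The reconstruction loss.** The proofs for Sections 3 and 4 use only that $d$ is continuous with values in $[0,\Delta]$. They apply to any such transport cost. In particular, the squared reconstruction loss gives certificates for $W_2^2$.

**Limitations.** The encoder (5) is neither Gaussian nor designed to be fast. Theorem 3.1 applies to Gaussian encoders, but we do not claim that they attain the optimum. The upper bound of Theorem 5.1 uses a description of $\mu$ as advice, which is known when $\mu=\nu$. Its logarithmic gap remains open, and we have not optimized the numerical constants.

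**Conclusion.** The reconstruction loss and the latent distributions of a VAE certify its generated distribution, provided that pairs of codes are compared. An encoder can square the effective sample size, and no assumption-free method can do more.

# Supplementary Material

## A Preliminaries

**Proposition A.1** (Last and Penrose, 2017, Theorems 4.4 and 20.4). *Let $\Pi$ be a Poisson process with intensity $nP$, where $P$ is a probability measure.*

1. *(Mecke equation.) For measurable $f\ge0$, the sum of $f(v,v',\Pi)$ over ordered pairs of distinct points of $\Pi$ has expectation $n^2\iint\mathbb E f(v,v',\Pi+\delta_v+\delta_{v'})\,P(dv)P(dv')$.*
2. *(Harris inequality.) Two bounded decreasing functions of $\Pi$ have nonnegative covariance.*

**Proposition A.2** (Valiant and Valiant, 2017). *Let $\mathbf p$ be a known probability vector, and let $\mathbf p^-$ be $\mathbf p$ with one largest entry deleted. Then $C\max\{1/\varepsilon,\|\mathbf p^-\|_{2/3}/\varepsilon^2\}$ samples from an unknown $\mathbf q$ suffice to distinguish $\mathbf q=\mathbf p$ from $\|\mathbf q-\mathbf p\|_1\ge\varepsilon$, with both error probabilities at most $1/3$.*

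The next lemma is a standard change of measure.

**Lemma A.3.** *Suppose that $\mathbb P(Y_\omega>t)\le3e^{-t^2/v}$ for every parameter $\omega$ and every $t>0$. With probability at least $1-\delta/2$, every $\rho$ satisfies $\mathbb E_\rho(Y_\omega)_+\le\sqrt{2vB}$, with $B$ as in Theorem 3.1.*

*Proof.* Integrating the tail gives $\mathbb E e^{(Y_\omega)_+^2/(2v)}\le1+3\int_1^\infty s^{-2}ds=4$. By Fubini's theorem and Markov's inequality, $\mathbb E_\pi e^{(Y_\omega)_+^2/(2v)}\le8/\delta$ with probability at least $1-\delta/2$. On this event, the Donsker–Varadhan inequality gives $\mathbb E_\rho(Y_\omega)_+^2\le2vB$. Jensen's inequality completes the proof. ∎

## B Proofs of the results in Section 3

Fix $(\phi,\theta)$ and put $u=\int(1-m)_+\,dp$.

**Lemma B.1.** *For any threshold $M$, we have $W_1(\mu,\nu_\theta)\le\mathcal R+\Delta u$.*

*Proof.* The law of $Z$ has density at least $m$ with respect to $p$, so it is within total variation $u$ of $p$. Extend $(X,Z)$ by a variable $Z'\sim p$ with $\mathbb P(Z'\ne Z)\le u$. The coupling $(X,g_\theta(Z'))$ costs at most $\mathcal R+\Delta u$. ∎

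The following proof adapts the method of Janson (1990).

**Lemma B.2.** *Let $v_1,\dots,v_n$ be independent with law $P$, and let $M\ge n$. Let $h$ be a symmetric kernel with $0\le h\le M$ and $\int h(v,v')P(dv')\le2$ for all $v$. Put $\kappa=\iint h\,dP\,dP$ and $\hat\kappa=n^{-2}\sum_{i\ne j}h(v_i,v_j)$. Then for $t>0$,*
$$\mathbb P(\kappa-\hat\kappa>t)\le2e^{-n^2t^2/(40M)}.$$

*Proof.* Let $\Pi$ be a Poisson process with intensity $nP$. Let $H$ be the sum of $h$ over its unordered pairs, and put $\psi(s)=\mathbb Ee^{-sH}$ for $s\ge0$. Adding two points $v,v'$ increases $H$ by
$$G=h(v,v')+\sum_{y\in\Pi}\big(h(v,y)+h(v',y)\big),$$
and $\mathbb EG\le M+4n\le5M$. Both $H$ and $G$ increase with $\Pi$. Proposition A.1 therefore gives
$$-\psi'(s)=\frac{n^2}2\iint h(v,v')\,\mathbb E\big[e^{-sH}e^{-sG}\big]\,dP\,dP\ge\frac{n^2\kappa}2\,\psi(s)\,(1-5Ms).$$
Since $\kappa\le2$, integration yields $\log\psi(s)\le-\frac{n^2}2(\kappa s-5Ms^2)$.

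Realize $\Pi$ as the first $n'$ terms of an infinite sequence $(v_i)$, where $n'$ is an independent Poisson variable of mean $n$. The event $n'\le n$ has probability at least $1/2$, and on it $H\le n^2\hat\kappa/2$. Hence $\mathbb Ee^{-sn^2\hat\kappa/2}\le2\psi(s)$. Markov's inequality with $s=t/(10M)$ gives the claim. ∎

**Lemma B.3.** *The variable $Y=u^2-\hat\chi$ satisfies $\mathbb P(Y>t)\le3e^{-n^2t^2/(64M)}$ for $t>0$.*

*Proof.* For $v=(x,z)$, write $e(v)=\mathbf 1\{\Lambda_\phi(x,z)\le M\}$. For every $f\ge0$,
$$\mathbb E[e(X,Z)f(Z)]=\int mf\,dp.\tag{6}$$
In particular, $a=\int m\,dp$ is the mean of $\hat a=n^{-1}\sum_ie_i$.

Let $b(z)=\min\{1,2/m(z)\}$ and
$$h(v,v')=\tfrac12\big[e(v)b(z)\bar\Lambda(x',z)+e(v')b(z')\bar\Lambda(x,z')\big].$$
Then $0\le h\le M$. Using (6), $bm\le2$ and $\int\bar\Lambda(x,\cdot)\,dp\le1$, we get
$$\mathbb E_{v'}h(v,v')=\tfrac12\Big[e(v)b(z)m(z)+\int bm\,\bar\Lambda(x,\cdot)\,dp\Big]\le2 .$$
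So Lemma B.2 applies, with $\kappa=\int\min(m^2,2m)\,dp$.

Pointwise, $1-2m+\min(m^2,2m)\ge(1-m)_+^2$. Thus $u^2\le1-2a+\kappa$. Since $b\le1$, we also have $\hat\chi\ge1-2\hat a+\hat\kappa$. Consequently
$$Y\le2(\hat a-a)+(\kappa-\hat\kappa).$$
By Hoeffding's inequality, the first term exceeds $t/5$ with probability at most $e^{-nt^2/50}$. By Lemma B.2, the second exceeds $4t/5$ with probability at most $2e^{-n^2t^2/(62.5M)}$. The claim follows because $M\ge n$. ∎

### B.1 Proof of Theorem 3.1

Apply Lemma A.3 to $Y$ with $v=64M/n^2$. Apply it also to $(\mathcal R-\hat{\mathcal R})/\Delta$, for which Hoeffding's inequality allows $v=1/(2n)$. Since $u\le\sqrt{\hat\chi_+}+\sqrt{Y_+}$, Lemma B.1 and Jensen's inequality give, with probability at least $1-\delta$ and for all $\rho$,
$$\mathbb E_\rho W_1(\mu,\nu_\theta)\le\mathbb E_\rho\big[\hat{\mathcal R}+\Delta\sqrt{\hat\chi_+}\big]+\Delta\sqrt{\frac Bn}+\Delta\Big(\frac{128MB}{n^2}\Big)^{1/4}.$$
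If $MB>n^2$, the theorem follows from $W_1\le\Delta$. Otherwise $\sqrt{B/n}\le(MB/n^2)^{1/4}$, and $1+128^{1/4}<5$. ∎

### B.2 Proof of Proposition 3.2

By (6), $\mathbb E\hat\chi=1-2a+(1-1/n)\int m^2dp\le\chi$. Lemma B.3 gives
$$\mathbb E\hat\chi_-\le\mathbb EY_+\le12\sqrt{\pi M}/n\le25\sqrt M/n.$$
Hence $\mathbb E\sqrt{\hat\chi_+}\le\sqrt\chi+5(M/n^2)^{1/4}$, which proves the first claim. If the aggregated posterior is $p$, then $0\le m\le1$ almost everywhere. Therefore $\chi\le\int(1-m)\,dp=\mathbb P(\Lambda_\phi(X,Z)>M)$. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Theorem 4.1

**Existence of $F$.** The couplings of the uniform distribution on $\{1,\dots,M\}$ with $\nu$ form a compact metrizable set. The expected cost $d(x_i,y)$ is jointly continuous in $\mathbf x$ and the coupling. The measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19) provides an optimal coupling that depends measurably on $\mathbf x$.

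Take jointly measurable versions of the conditional probabilities of $i$ given $y$. Average them over all relabelings of $\mathbf x$, which preserves optimality, and substitute $y=g(z)$. This gives (3) and (4).

**Reconstruction.** By (3), $\Lambda_T$ defines an encoder. It is bounded by $M$, so truncation has no effect. By (4) and exchangeability, $\mathbb E_T\mathcal R=w(M)$. In view of Proposition 3.2, it remains to prove $\mathbb E_T\chi\le M/N$.

**Matching the prior.** Fix $z$. Under $\mu^{\otimes M}$, identity (3) gives $\mathbb EF=1/M$, and so $\mathbb EF^2\le1/M$.

Consider the orthogonal decomposition of Hoeffding (1948) of $F(x_1;x_2,\dots,x_M;z)$. By symmetry, its component on a set $A$ of size $k\ge1$ has the form $a_k(x_1;x_{A\setminus\{1\}})$ if $1\in A$, and $b_k(x_A)$ otherwise. With $L^2$ norms, orthogonality gives
$$\sum_{k=1}^M\binom{M-1}{k-1}\|a_k\|^2\le\frac1M.\tag{7}$$
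The sum in the first identity of (3) is constant, so its component on $[k]=\{1,\dots,k\}$ vanishes:
$$\sum_{i\le k}a_k(x_i;x_{[k]\setminus\{i\}})+(M-k)\,b_k(x_{[k]})=0 .$$
For $k<M$ this implies $(M-k)\|b_k\|\le k\|a_k\|$, or equivalently
$$\binom{M-1}k\|b_k\|\le\binom{M-1}{k-1}\|a_k\|.\tag{8}$$

Integrating (5) over $x\sim\mu$ removes all the components $a_k$. A given set of size $k$ lies in a fraction $\binom{M-1}k/\binom Nk$ of the sets of size $M-1$. Hence
$$m(z)-1=M\sum_{k=1}^{M-1}\binom{M-1}k\binom Nk^{-1}\sum_{|A|=k}b_k(T_A).$$
These summands are orthogonal. By (8) and then (7),
$$\mathbb E(m(z)-1)^2\le M^2\sum_{k<M}\frac{\binom{M-1}{k-1}^2}{\binom Nk}\|a_k\|^2\le M\max_{k<M}\frac{\binom{M-1}{k-1}}{\binom Nk}.$$
Since $\binom Nk=\frac Nk\binom{N-1}{k-1}$ and $N\ge2M$, the last ratio is at most $k2^{1-k}/N\le1/N$. Integrating over $z$ completes the proof. ∎

### C.2 Proof of Theorem 4.2

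Let $t=w(M)-\Delta\log(1/\delta)/(2n)$. Draw $\mu_M$, and then draw $n$ samples from it by choosing independent uniform indices. By (1), $W_1(\mu_M,\nu)<t$ with probability at most $\delta$. The certificate is valid for each realization of $\mu_M$. In this experiment, therefore, $\mathbb P(U<t)\le2\delta$.

Since $M\ge2n$, the indices are distinct with probability
$$\prod_{i<n}(1-i/M)\ge e^{-n^2/M}\ge\sqrt\delta .$$
Given this event, the sample has law $\mu^{\otimes n}$. Thus $\sqrt\delta\;\mathbb P_{\mu^{\otimes n}}(U<t)\le2\delta$. ∎

### C.3 Proof of Theorem 4.3

We use Poisson moment matching, as in Valiant and Valiant (2011) and Wu and Yang (2016). Niles-Weed and Rigollet (2022) use randomly placed atoms for a related Wasserstein lower bound. Set
$$A=\frac{224}{\eta^2},\qquad\lambda=\frac{32n}\eta,\qquad L=\Big\lceil\log_2\frac{32\lambda}\eta\Big\rceil,\qquad u_0=\frac1{2AL^2},$$
and let $u_j=Aj^2u_0\le1/2$ for $1\le j\le L$. Put $M_0=\lambda/u_0$. We choose $C$ so that $M\ge3M_0$.

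**Matching moments.** The Lagrange weights $c_j=\prod_{i\ne j}u_i/(u_i-u_j)$ satisfy $\sum_{j=0}^Lc_jf(u_j)=f(0)$ for all polynomials $f$ of degree at most $L$. For $j\ge1$,
$$|c_j|=\frac1{Aj^2-1}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{Aj^2}.$$
Hence $\sum_{j\ge1}|c_j|\le7/A=\eta^2/32$, and $1\le c_0\le2$. The measures
$$\sigma_0=\delta_0+\sum_{j\ge1}(c_j)_-\delta_{u_j},\qquad\sigma_1=c_0\delta_{u_0}+\sum_{j\ge1}(c_j)_+\delta_{u_j}$$
have mass at most $2$ and equal moments of orders $0,\dots,L$.

**Two random distributions.** For $i\in\{0,1\}$, let $\Pi_0,\dots,\Pi_L$ be independent Poisson processes with intensities $\lambda\sigma_i(\{u_j\})\mu/u_j$. Define
$$\Xi_i=\sigma_i(\{0\})\,\mu+\sum_{j=0}^L\frac{u_j}\lambda\Pi_j ,$$
and let $\bar\Xi_i$ be its normalization, taken to be $\mu$ if $\Xi_i=0$. By Markov's inequality, the terms with $j\ge1$ have total mass at most $\eta/4$, except with probability $\eta/8$. In particular,
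$$\mathbb P\big(\mathrm{TV}(\bar\Xi_0,\mu)>\eta\big)\le\eta/8.\tag{9}$$

For $i=1$, Chebyshev's inequality shows that $\Pi_0$ has between $M_0/2$ and $3M_0$ points, except with probability $4/M_0\le\eta/8$. Given such a count, (1) shows that its empirical measure is at distance at least $w(M)-\eta\Delta/2$ from $\nu$, except with probability $e^{-M_0\eta^2/4}\le\eta/8$. Outside the three exceptional events, $\bar\Xi_1$ is within total variation $\eta/2$ of this empirical measure. With $t=w(M)-\eta\Delta$, we obtain
$$\mathbb P\big(W_1(\bar\Xi_1,\nu)<t\big)\le3\eta/8.\tag{10}$$

**Indistinguishability.** Given $\Xi_i$, observe a Poisson process with intensity $\lambda\Xi_i$. Each point of $\Pi_j$ then appears a Poisson$(u_j)$ number of times. By the marking theorem, the observation is a superposition of independent Poisson processes indexed by $k\ge1$. The $k$-th has its points repeated $k$ times and has intensity $\lambda_{i,k}\mu$, where
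$$\lambda_{i,k}=\lambda\int\frac{u^{k-1}e^{-u}}{k!}\,\sigma_i(du).$$
The moments of order $j$ of $\sigma_0$ and $\sigma_1$ differ by at most $2^{1-j}$. Expanding $e^{-u}$, the total variation between the two observation laws is at most
$$\sum_k|\lambda_{0,k}-\lambda_{1,k}|\le\lambda\sum_{j>L}2^{1-j}\frac{2^{j+1}}{(j+1)!}\le4\lambda2^{-L}\le\eta/8 .$$

**Conclusion.** Let $E$ be the event that at least $n$ points are observed and that $U<t$ on the first $n$ of them, taken in random order. Given $\Xi_i$ and the count, these points are independent with law $\bar\Xi_i$. Validity and (10) give $\mathbb P(E)\le\delta+3\eta/8$ for $i=1$. Hence $\mathbb P(E)\le\delta+\eta/2$ for $i=0$.

The mass of $\Xi_0$ is at least one, so fewer than $n$ points are observed with probability at most $4/\lambda\le\eta/8$. The mean of $\mathbb P_{\bar\Xi_0^{\otimes n}}(U<t)$ is therefore at most $\delta+5\eta/8$. By (9), conditioning on $\mathrm{TV}(\bar\Xi_0,\mu)\le\eta$ raises this mean by at most $\eta/8$. Some realization $\mu'$ of $\bar\Xi_0$ has the required properties. ∎

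### C.4 Proof of Corollary 4.4

The function $D$ is nonincreasing and convex, hence continuous on $(0,\infty)$. We first show that $w(M)\to D(R)$ whenever $k^{-1}\log M\to R>0$. Take $p=\nu$ and let $g$ be the identity.

By (3) and (4), $M\,\mathbb EF(x;X_2,\dots,X_M;y)$ is the density, with respect to $\mu\otimes\nu$, of a coupling of cost $w(M)$. It is at most $M$, so $I(X;Y)\le\log M$. The coordinates of $X$ are independent, which gives $\sum_jI(X_j;Y_j)\le I(X;Y)$. By convexity, $w(M)\ge D(k^{-1}\log M)$.

The reverse bound is a soft covering argument (see Cuff, 2013). Fix $0<R'<R''<R$. Use as encoder the $k$-fold product of an optimal coupling for $D(R')$, with threshold $e^{kR''}$. Then $m\le1$, and $\int\bar\Lambda(x,y)\,\mu_M(dx)$ has mean $m(y)$ and variance at most $e^{kR''}/M$. Lemma B.1, applied to $\mu_M$, gives
$$w(M)\le D(R')+\Delta\,\mathbb P(\log\Lambda>kR'')+\Delta\sqrt{e^{kR''}/M}.$$
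The probability tends to zero by the law of large numbers, and so does the last term. Letting $R'\uparrow R$ proves the limit.

Taking $M=n$ gives the claim for the plug-in certificate. Theorem 4.1 with $M=\lceil n^2/k\rceil$ and $N=kM$ gives the upper limit $D(2R)$. Theorem 4.2 gives the same lower limit. ∎

## D Proofs of the results in Section 5

### D.1 Proof of Theorem 5.1

Rescale so that $\Delta=1$, and write $W=W_1(\mu,\nu)$ and $\Psi=\Psi_n(\mu)$. Say that a test has radius $\varepsilon$ if it accepts with probability at least $2/3$ under $\mu^{\otimes n}$, and with probability at most $1/3$ whenever $W_1(\mu',\mu)>\varepsilon$. Let $\varepsilon_n$ be the infimum of the achievable radii. Then
$$(W+\varepsilon_n)/3\le U_n^*\le W+\varepsilon_n .$$
For the right inequality, report $W+\varepsilon$ if a test of radius $\varepsilon$ accepts, and $1$ otherwise. For the left, suppose a certificate is at most $u$ with probability at least $2/3$ under $\mu$. Validity forces $u\ge W$, and accepting when $U\le u$ is a test of radius $u+W$.

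It remains to prove $c\Psi/\log n\le\varepsilon_n\le C\Psi\log^2n$.

**Upper bound.** Since $\Psi\ge1/n$, we may assume that $n$ exceeds a universal constant. Let $J=\lceil\log_4n\rceil$, $L=\lceil\log_2n\rceil$, $r_j=4^{-j}$ and $\psi_j=\Psi/r_j\ge1/n$.

*Lists of balls.* Fix $1\le j\le J$. Let $l_0$ be the largest $l\in\{0,\dots,L\}$ for which one ball of radius $r_j$ has mass at least $1-2^{-l}$. Let $l_1$ be the largest $l>l_0$ with $2^{-l}>\psi_j$, or $l_0$ if there is none. Then $l_1\le L$ and $2^{-l_1}\le2\psi_j$.

List the single ball first. For $l=l_0+1,\dots,l_1$, append a layer of $K_l=\mathcal N(r_j,2^{-l})$ balls covering mass at least $1-2^{-l}$. Here $K_l\ge2$ and $2^{-l}>\psi_j$, so the definition of $\Psi$ gives
$$K_l^{1/4}2^{-l/2}\le\psi_j\sqrt n.\tag{11}$$

*Nested partitions.* We build partitions as in Dudley (1969). Let $\mathcal Q_{J+1}$ be a countable Borel partition into cells of diameter at most $4r_{J+1}$. To obtain $\mathcal Q_j$, group the cells of $\mathcal Q_{j+1}$ according to the first ball of the $j$-th list that they meet. Keep unchanged the cells that meet no ball, and call their union $G_j$. Set $\mathcal Q_0=\{\mathcal X\}$.

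Cells of $\mathcal Q_j$ have diameter at most $2r_j+8r_{j+1}=4r_j$. The cells assigned to layer $l$ have total mass at most $2^{1-l}$, and $\mu(G_j)\le2\psi_j$.

Let $\mathbf p_j$ list the $\mu$-masses of the grouped cells and of $G_j$, and define $\mathbf p'_j$ likewise for $\mu'$. Approximate a 1-Lipschitz function by its value at one point of each cell, and telescope over $j$. This gives
$$W_1(\mu,\mu')\le8r_J+\sum_{j=1}^J4r_{j-1}\sum_{Q\in\mathcal Q_j}|\mu(Q)-\mu'(Q)|\le\frac8n+16\sum_{j=1}^Jr_j\big(\|\mathbf p_j-\mathbf p_j'\|_1+4\psi_j\big).\tag{12}$$

*Testing.* By Hölder's inequality and (11), the $2/3$-powers of the masses in layer $l$ sum to at most
$$K_l^{1/3}(2^{1-l})^{2/3}\le(2n\psi_j^2)^{2/3}.$$
The entry for $G_j$ obeys the same bound, because $n\psi_j\ge1$. This accounts for all entries but one, so $\|\mathbf p_j^-\|_{2/3}\le2(L+1)^{3/2}n\psi_j^2$.

Split the sample into $O(\log J)$ blocks, apply Proposition A.2 to each, and take a majority vote. This tests $\mathbf p_j$ with error probability at most $1/(3J)$ and $\ell_1$-radius at most $C\psi_j\log n$. Accept if all $J$ tests accept. By (12), the resulting test has radius at most $C\Psi\log^2n$.

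**Lower bound.** We have $\varepsilon_n\ge\varepsilon$ whenever a mixture of laws $\mu'^{\otimes n}$, all with $W_1(\mu',\mu)\ge\varepsilon$, is at total variation less than $1/3$ from $\mu^{\otimes n}$.

By the triangle inequality, some $x$ has $\mathbb E_\mu d(X,x)\ge1/4$. The alternative $(1-\frac1{4n})\mu+\frac1{4n}\delta_x$ shows that $\varepsilon_n\ge1/(16n)$. This handles the first term of $\Psi$ and all $\alpha<1/n$. Now fix $r>0$ and $\alpha\ge1/n$ with $K=\mathcal N(r,\alpha)\ge2$.

*Ball growing* (Awerbuch and Peleg, 1990). Put
$$\tau=\frac\alpha{16n^2},\qquad H=\lceil\log_2(1/\tau)\rceil\le C\log n,\qquad s=\frac r{2H}.$$
Start with $E=\mathcal X$. While some $x$ has $\mu(E\cap\mathbb B(x,r/2))>\tau$, consider the sets $E_i=E\cap\mathbb B(x,r/2+is)$. Since $2^H\tau\ge1$, some $i<H$ satisfies $\mu(E_{i+1})\le2\mu(E_i)$. Call $E_i$ a cluster, and remove $E_{i+1}$ from $E$.

Each step removes mass more than $\tau$, so the procedure stops. The clusters are at mutual distance at least $s$. Each removed set lies in a ball of radius $r$ and has at most twice the mass of its cluster.

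*Case 1: the final set $E$ has $\mu(E)\ge\alpha/4$.* Replace the restriction of $\mu$ to $E$ by $2n^2$ equal atoms of the same total mass, placed independently according to $\mu(\cdot|E)$. The balls of radius $r/2$ around these atoms cover mass at most $2n^2\tau=\alpha/8$ of $E$. Testing against the distance to the set of atoms gives $W_1(\mu',\mu)\ge r\alpha/16$.

A sample from the mixture can be coupled to equal a sample from $\mu$ unless an atom is selected twice. This has probability at most $1/4$. Hence $\varepsilon_n\ge r\alpha/16$.

*Case 2: $\mu(E)<\alpha/4$.* Order the clusters $V_1,V_2,\dots$ by their masses $p_1\ge p_2\ge\cdots$, padding the list with zeros. The removed sets of the first $K-1$ clusters miss mass more than $\alpha$, by the definition of $K$. Therefore $\sum_{i\ge K}p_i\ge3\alpha/8$.

Let $k=\lfloor K/2\rfloor\ge K/3$. If $p_{2k}\ge\alpha/k$, then $\sum_i\min(p_{2i},\alpha/k)\ge\alpha$. Otherwise this sum is at least $\sum_{i\ge k}p_{2i}\ge3\alpha/16$. In both cases we can choose
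$$0\le b_i\le\min(p_{2i},\alpha/k)\quad\text{with}\quad\sum_ib_i=\alpha/8 .$$

Following Paninski (2008), take independent uniform signs $\sigma_i$ and set
$$\mu_\sigma=\mu+\theta\sum_{i:\,b_i>0}\sigma_ib_i\big(\mu(\cdot|V_{2i-1})-\mu(\cdot|V_{2i})\big),\qquad\theta=\min\Big\{1,\frac{k^{1/4}}{2\sqrt{n\alpha}}\Big\}.$$
These are probability measures. The positive and negative parts of $\mu_\sigma-\mu$ have mass $\theta\alpha/8$ and lie at distance at least $s$. Thus $W_1(\mu_\sigma,\mu)\ge s\theta\alpha/8$.

Put $\gamma_i=\theta^2b_i^2(1/p_{2i-1}+1/p_{2i})\le2\theta^2b_i$. The likelihood ratio of the mixture with respect to $\mu^{\otimes n}$ has second moment
$$\mathbb E_{\sigma,\sigma'}\Big(1+\sum_i\sigma_i\sigma_i'\gamma_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_i\gamma_i^2\Big)\le\exp\Big(\frac{n^2\theta^4\alpha^2}{4k}\Big)\le e^{1/64}.$$
The total variation is therefore less than $1/3$, and $\varepsilon_n\ge s\theta\alpha/8$.

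In both cases,
$$\varepsilon_n\ge\frac{c\,r}{\log n}\min\Big\{\alpha,\sqrt{\frac\alpha n}\,K^{1/4}\Big\}.$$
Taking the supremum over $r$ and $\alpha$ completes the proof. ∎

### D.2 Proof of Corollary 5.2

Values $\alpha<1/n$ contribute at most $\Delta/n$ to the supremum in $\Psi_n$. The Gaussian ball of radius $R=\sqrt{d^*}+\sqrt{2\log n}$ has mass at least $1-1/n$. For $\alpha\ge1/n$, the condition $\mathcal N(r,\alpha)\ge2$ therefore forces $r<K_*R$. The volume bound for covering a Euclidean ball then gives $\mathcal N(r,\alpha)\le y^{-d^*}$, where $y=r/(3K_*R)<1$. Finally,
$$r\min\{1,n^{-1/2}y^{-d^*/4}\}\le3K_*R\,n^{-2/\max(d^*,4)},$$
and Theorem 5.1 gives the upper bound.

For optimality, let $\mu=\nu$ be uniform on $[0,1]^{d^*}$. This is a Lipschitz image of the Gaussian, under the coordinatewise normal distribution function. Here $\mathcal N(r,1/2)$ is at least $r^{-d^*}$ times a constant depending on $d^*$. In the lower bound of Theorem 5.1, take $r$ of order $n^{-2/d^*}$ if $d^*>4$, and a small constant otherwise. ∎
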